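# Continuous selections of chance constraints with convex scenario sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a feasible point of a chance constraint $P_\lambda(f(\lambda,x,\xi)\le 0)\ge 1-\varepsilon$ can be chosen continuously in the data $\lambda$. We assume that $f$ is quasiconvex in $x$, that the data range over a compact metric space and enter continuously, and that a Slater condition holds. The distributions are otherwise arbitrary. One continuous rule exists if the risk $\varepsilon$ is multiplied by a Helly number, which is $n+1$ for general convex sets in $\mathbb R^n$, and this factor is optimal. Our main result is that, for $x\in\mathbb R^n$ and $0<\delta\le1$, the factor drops to $1+\delta$ if one may switch between $O_n(\delta^{-n}\log^n(2/\delta))$ continuous rules, whatever the dimension of the data. The exponent is optimal, since $(4\delta)^{-n}$ rules can be necessary. As a consequence, every probability measure on $\mathbb R^n$ has a one-sided $\delta$-approximation on convex sets with $O_n(\delta^{-n}\log^n(2/\delta))$ atoms. Storage level constraints and the linear case are also discussed.

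## 1 Introduction

A chance constrained problem is rarely solved only once. The distribution is re-estimated, the state of the system changes, and one would like the decision to follow the data without jumps. For convex feasible sets this is a matter for Michael's selection theorem [15]. Convexity, however, usually rests on generalized concavity of the distribution [16], often together with a high probability level [14]. Stability theory [12] covers nonconvex problems too, but it concerns small perturbations of one reference distribution.

Henrion [11] asked what remains true for every distribution. He proved that the set defined by $P(h(x)\ge g(\xi))\ge p$ is path connected if the components of $h$ are continuous, strictly quasiconcave and can be made arbitrarily large simultaneously. His examples show that the set may fall apart without this constraint qualification. Connectedness is what one needs in order to glue local solutions along a single parameter.

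We treat the gluing problem for any number of parameters and without that qualification. Two concessions are possible. One may enlarge the risk by a factor $\kappa$, and one may switch between $L$ continuous rules, called branches. If the data space has covering dimension $k$, then $k+1$ branches suffice by standard arguments. This is of no help when the distribution itself is the parameter. Under the assumptions listed in the abstract, we obtain the following for decisions in $\mathbb R^n$:

- With one branch, the best possible factor is $n+1$ (Theorem 3, Example 1).
- For $\kappa=1+\delta\le2$, the number of branches needed in the worst case satisfies
$$(4\delta)^{-n}\le L\le\left(c\,n^3\delta^{-1}\log(2n/\delta)\right)^n$$
with an absolute constant $c$ (Theorem 4, Example 2).
- For every $\kappa\ge1$, at least $2^{\lfloor (n+1)/(2\kappa)\rfloor}$ branches can be necessary (Example 3). Thus a number of branches polynomial in $n$ cannot bring the factor below order $n/\log n$.

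The upper bounds depend neither on the data space, nor on the distributions, the risk level or the number of inequalities. They have counterparts for the separable constraints of [11] in Banach spaces, where the constraint qualification of [11] gives one branch with no loss. Theorem 4 also yields one-sided approximants for convex sets of size polynomial in $1/\delta$. Their existence was proved by Bukh and Nivasch [5], whose tower-type bound is the best earlier one known to us.

We know of no earlier selection theorems of this kind, but several ingredients are borrowed. Counting branches is Smale's idea of topological complexity [19]. The proof of Theorem 3 adapts the centerpoint argument, which is used with abstract Helly numbers in [2]. Lemma 6 combines the scenario estimate of Calafiore and Campi [6] with the sampling method of Clarkson and Shor [9]. Bounding a list by counting heavy outputs, and bounding it from below topologically, has analogues in replicable learning [7]. Lemma 8 uses stretched points as in [4], and Corollary 9 follows the topological approach to piercing problems of Tardos [20]. The main new step is Lemma 7.

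Besides the theorems of Helly and Carathéodory, we need two classical facts. The first is an elementary relative of Michael's theorem (see [3]).

**Theorem 1 (Browder)** *Let $\Lambda$ be a compact metric space and $X$ a convex subset of a Banach space. Let $\Phi:\Lambda\rightrightarrows X$ have nonempty convex values, and let $\{\lambda\mid x\in\Phi(\lambda)\}$ be open for each $x$. Then $\Phi$ has a continuous selection.*

The openness assumption holds, in particular, for $\Phi(\lambda)=X\cap\bigcap\{Q_j\mid\lambda\in F_j\}$, where the $Q_j$ are finitely many sets and the $F_j\subseteq\Lambda$ are closed. Next, let $\Sigma_N$ denote the simplex of probability vectors in $\mathbb R^N$.

**Theorem 2 (Knaster, Kuratowski, Mazurkiewicz [13])** *Let $F_1,\dots,F_N\subseteq\Sigma_N$ be closed. If each $\lambda\in\Sigma_N$ lies in some $F_j$ with $\lambda_j>0$, then the $F_j$ have a common point.*

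## 2 Results

Let $\Lambda$ be a compact metric space, $\Xi$ a separable metric space and $(P_\lambda)_{\lambda\in\Lambda}$ a weakly continuous family of Borel probability measures on $\Xi$. Let $X$ be a nonempty convex subset of a Banach space. The function $f:\Lambda\times X\times\Xi\to\mathbb R$ is assumed to be quasiconvex in $x$ and, for each fixed $x$, continuous in $(\lambda,\xi)$. Joint constraints are included by taking a maximum. The scenario sets and the risk are
$$C(\lambda,\xi)=\{x\in X\mid f(\lambda,x,\xi)\le0\},\qquad V(\lambda,x)=P_\lambda(f(\lambda,x,\xi)>0).$$
We fix a continuous risk level $\varepsilon:\Lambda\to(0,\infty)$ and assume the Slater condition
$$\forall\lambda\in\Lambda\ \ \exists x\in X:\quad P_\lambda(f(\lambda,x,\xi)\ge0)<\varepsilon(\lambda).\tag{1}$$
The constraint is called *separable* if
$$f(\lambda,x,\xi)=\max_{1\le k\le m}\,\bigl(g_k(\lambda,\xi)-h_k(x)\bigr)\tag{2}$$
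with continuous $g_k$ and quasiconcave $h_k$.

A *$\kappa$-selection with $L$ branches* consists of an open cover $W_1,\dots,W_L$ of $\Lambda$ and continuous mappings $\sigma_l:W_l\to X$ such that
$$V(\lambda,\sigma_l(\lambda))\le\kappa\,\varepsilon(\lambda)\qquad(\lambda\in W_l).$$

The *Helly number* of a family of sets is the least $H\ge1$ with the following property: a finite subfamily has a common point whenever any $H$ or fewer of its members have one.

**Theorem 3** *Let $\mathcal C$ be a family of convex subsets of $X$ which contains $X$ and all $C(\lambda,\xi)$, is closed under arbitrary intersections and has Helly number $H<\infty$. Under (1), there is an $H$-selection with one branch.*

For $X\subseteq\mathbb R^n$, the family of all convex subsets has $H\le n+1$. In case (2), take the sets $\{x\in X\mid h(x)\ge b\}$ with $b\in[-\infty,\infty]^m$. Then $H\le m$, because only the largest bound in each component matters. Under the constraint qualification of [11], any finitely many nonempty sets of this form intersect, so $H=1$.

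**Theorem 4** *Let $n\ge1$ and $0<\delta\le1$. Assume (1), and assume that either $X\subseteq\mathbb R^n$ or (2) holds with $m=n+1$. Then there is a $(1+\delta)$-selection with at most*
$$L(n,\delta):=\left\lfloor K\,\bigl(2\lceil\log_2(2K)\rceil\bigr)^n\right\rfloor,\qquad K:=\left(\frac{1024\,n(n+1)}{\delta}\right)^n,$$
*branches. In particular, $L(n,\delta)\le(c\,n^3\delta^{-1}\log(2n/\delta))^n$ for an absolute constant $c$.*

Both proofs start with a reduction to finitely many scenarios. We have no control over their number. Given $x_1,\dots,x_N\in X$, call convex sets $Q_J\subseteq X$, indexed by $J\subseteq\{1,\dots,N\}$, *admissible* if each $Q_J$ contains $\{x_i\mid i\in J\}$ and lies in every $C(\lambda,\xi)$ containing these points.

**Lemma 5** *Under (1), there are points $x_1,\dots,x_N\in X$, a number $\varepsilon_0\in(0,1]$ and probability measures $\pi_\lambda$ on the subsets $J$ of $\{1,\dots,N\}$, continuous in $\lambda$, such that*
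$$\min_i\ \pi_\lambda(\{J\mid i\notin J\})<\varepsilon_0\qquad(\lambda\in\Lambda)\tag{3}$$
*and, for all admissible sets $Q_J$,*
$$V(\lambda,x)\le\frac{\varepsilon(\lambda)}{\varepsilon_0}\,\pi_\lambda(\{J\mid x\notin Q_J\})\qquad(\lambda\in\Lambda,\ x\in X).\tag{4}$$

**Proof.** Given $\lambda_0$, take $x$ from (1) and put $\psi=\min\{1,t\max\{0,-f(\cdot,x,\cdot)\}\}$. For large $t$, the inequality
$$\int(1-\psi(\lambda,\xi))\,P_\lambda(d\xi)<\varepsilon(\lambda)$$
holds at $\lambda_0$. The $P_\lambda$-integral of a bounded continuous function of $(\lambda,\xi)$ is continuous in $\lambda$, so the inequality persists near $\lambda_0$. Compactness gives finitely many pairs $(x_i,\psi_i)$ such that it holds at each $\lambda$ for some $i$.

Let $\xi\sim P_\lambda$, let $u$ be independent and uniform on $(0,1)$, and put $I=\{i\mid\psi_i(\lambda,\xi)>u\}$. The probability of $I=J$ is
$$\int\Bigl(\min_{i\in J}\psi_i-\max_{i\notin J}\psi_i\Bigr)^+dP_\lambda\qquad(\min\emptyset=1,\ \max\emptyset=0),$$
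which is continuous in $\lambda$. Since $x_i\in C(\lambda,\xi)$ for $i\in I$, we have $Q_I\subseteq C(\lambda,\xi)$. Hence $V(\lambda,x)$ is at most the probability of $x\notin Q_I$.

Put $\varepsilon_0=\min\{1,\min_\Lambda\varepsilon\}$. Let $\pi_\lambda$ be the mixture of the law of $I$, with weight $\varepsilon_0/\varepsilon(\lambda)$, and the unit mass at $\{1,\dots,N\}$. Then (3) and (4) follow. ■

**Proof of Theorem 3.** Let $Q_J$ be the smallest member of $\mathcal C$ containing $\{x_i\mid i\in J\}$. These sets are admissible. By (3), there is a partition of unity $(\varphi_i)$ subordinate to the open sets on which $\pi_\lambda(\{J\mid i\notin J\})<\varepsilon_0$. Put $m_J=\sum_{i\notin J}\varphi_i$. Then
$$\sum_J\pi_\lambda(J)\,m_J(\lambda)=\sum_i\varphi_i(\lambda)\,\pi_\lambda(\{J\mid i\notin J\})<\varepsilon_0 .$$
By compactness, the left side is at most $\tau H\varepsilon_0$ for some $\tau\in(0,1/H)$ and all $\lambda$.

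Any $H$ sets $J$ with $m_J(\lambda)\le\tau$ share an index, so the corresponding $Q_J$ share a point. By the definition of $H$, the set $\Phi(\lambda)=X\cap\bigcap\{Q_J\mid m_J(\lambda)\le\tau\}$ is nonempty. Theorem 1 provides a continuous selection $\sigma$ of $\Phi$. Markov's inequality gives $\pi_\lambda(\{J\mid\sigma(\lambda)\notin Q_J\})\le H\varepsilon_0$, and (4) completes the proof. ■

The plan for Theorem 4 is as follows. We construct a random decision whose law is continuous in $\lambda$ and which, with probability at least $1/K$, satisfies nearly the same scenarios as a best decision. Each realization then votes for a short list of continuous rules, in such a way that similar realizations vote for a common rule. Only few rules can collect a share $1/K$ of the votes.

**Lemma 6** *Let $(R_j)_{j\in\mathcal J}$ be a finite family of compact convex subsets of $\mathbb R^n$, and write $A_x=\{j\mid x\in R_j\}$. Let $Z$ be the finite set consisting of $0$ and the points of least Euclidean norm in the nonempty intersections of subfamilies. Fix $\varepsilon_0,\theta\in(0,1]$. With each probability measure $\pi$ on $\mathcal J$ one can associate a probability measure $\nu^\pi$ on $Z$, continuously in $\pi$, such that for all $x\in\mathbb R^n$*
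$$\pi(A_x)\ge1-\varepsilon_0\quad\Longrightarrow\quad\nu^\pi(\{z\mid\pi(A_x\setminus A_z)\le\theta\varepsilon_0\})\ge(\theta/128)^n .$$

**Proof.** Draw $M=\lfloor4n/(\theta\varepsilon_0)\rfloor$ sets independently according to $\pi$, and mark each draw independently with probability $\gamma=\theta/16$. Let $\zeta$ be the point of least norm common to the marked sets, or $0$ if there is no common point. Let $\nu^\pi$ be the law of $\zeta$. It depends polynomially on $\pi$.

Fix $x$ with $\pi(A_x)\ge1-\varepsilon_0$. Let $y$ be the point of least norm common to those drawn sets which contain $x$. Some collection of at most $n$ of these draws, called a basis, already has $y$ as its point of least norm. This is trivial for $y=0$. Otherwise, apply Helly's theorem to these sets together with the open ball of radius $\|y\|$ about $0$.

Now add one more draw. If its index lies in $A_x\setminus A_y$, then deleting it changes the point $y$ computed from all $M+1$ draws. A draw with this property belongs to every basis, so there are at most $n$ such draws. By symmetry,
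$$\mathbb E\,\pi(A_x\setminus A_y)\le\frac n{M+1}<\frac{\theta\varepsilon_0}4 .$$
Among the original $M$ sets, the expected number missing $x$ is at most $4n/\theta$. By Markov's inequality, with probability at least $1/2$ we have both $\pi(A_x\setminus A_y)\le\theta\varepsilon_0$ and at most $n/\gamma$ drawn sets missing $x$.

Condition on such a sample and fix a basis. If all draws of the basis are marked and no draw missing $x$ is marked, then $\zeta=y$. This has probability at least $\gamma^n(1-\gamma)^{n/\gamma}\ge(\gamma/4)^n$. Finally, $\frac12(\theta/64)^n\ge(\theta/128)^n$. ■

From now on, distances in $\mathbb R^n$ refer to the maximum norm.

**Lemma 7** *Let $Z\subseteq\mathbb R^n$ be finite. Let $\rho_\lambda$ be pseudometrics and $\nu_\lambda$ probability measures on $Z$, both continuous in $\lambda\in\Lambda$, and write $B_\lambda(a,r)=\{z\in Z\mid\rho_\lambda(a,z)\le r\}$. Let $K\ge1$, $D=\lceil\log_2(2K)\rceil$ and $\eta>0$. Then there are finitely many continuous mappings $y_w:\Lambda\to\mathbb R^n$ and closed sets $F_w\subseteq\Lambda$ such that:*

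1. *Each $\lambda$ lies in at most $K(2D)^n$ of the sets $F_w$.*
2. *If $a\in Z$ and $\nu_\lambda(B_\lambda(a,1))\ge1/K$, then for some $w$ we have $\lambda\in F_w$ and $\operatorname{dist}(y_w(\lambda),\operatorname{conv}B_\lambda(a,4n))\le\eta$.*

**Proof.** Let $\mathcal D$ be the set of multiples of $2^{-D}$ in $(0,1)$. An odd multiple $d$ of $2^{-l}$ has level $l$, and we put $I_d=[d-2^{-l},d+2^{-l}]$. Each number lies in at most two of these intervals per level, hence in at most $2D$ of them. Moreover, for closed intervals $I\subseteq(0,1)$,
$$|I|\ge2^{-D}\quad\Longrightarrow\quad d\in I\subseteq I_d\ \text{ for some }d\in\mathcal D.\tag{5}$$
Indeed, take $d\in I\cap\mathcal D$ of least level. Each endpoint of $I_d$ has smaller level or equals $0$ or $1$, and so lies outside $I$.

Put $\beta=\eta/(4n)$ and define the convex sets
$$E_\lambda(a,r)=\operatorname{conv}B_\lambda(a,r)+[-r\beta,r\beta]^n,$$
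$$E^\circ_\lambda(a,r)=\operatorname{conv}\{z\mid\rho_\lambda(a,z)<r\}+(-r\beta,r\beta)^n .$$
The first is compact and the second is open. Since $Z$ is finite, all $\lambda$ near a given $\lambda_0$ satisfy
$$E_\lambda(a,r)\subseteq E_{\lambda_0}(a,r),\qquad E^\circ_\lambda(a,r)\supseteq E^\circ_{\lambda_0}(a,r).\tag{6}$$
The triangle inequality gives
$$\rho_\lambda(a,z)\le1\quad\Longrightarrow\quad E_\lambda(a,r)\subseteq E_\lambda(z,r+1).\tag{7}$$

Let $\mathrm{pr}_k$ be the projection onto the first $k$ coordinates. For the words $w\in\mathcal D^k$, $0\le k\le n$, we define continuous mappings $y_w:\Lambda\to\mathbb R^k$ recursively, starting with the trivial mapping for $k=0$. Suppose that $y_w$ is given and $k<n$. For $z\in Z$, the set
$$\Lambda_{w,z}=\{\lambda\mid y_w(\lambda)\in\mathrm{pr}_kE_\lambda(z,4k+1)\}$$
is closed by (6). Put $\Phi(\lambda)=\mathbb R$ outside this set, and
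$$\Phi(\lambda)=\{t\mid(y_w(\lambda),t)\in\mathrm{pr}_{k+1}E^\circ_\lambda(z,4k+2)\}\qquad(\lambda\in\Lambda_{w,z}).$$
The values of $\Phi$ are nonempty and convex, and $\{\lambda\mid t\in\Phi(\lambda)\}$ is open by (6). Let $t_{w,z}$ be a continuous selection of $\Phi$. With $\Gamma$ denoting the standard Cauchy distribution function, set
$$G_{w,\lambda}(t)=\sum_{z\in Z}\nu_\lambda(z)\,\Gamma\left(\frac{t-t_{w,z}(\lambda)}\beta\right).$$
This is an increasing bijection from $\mathbb R$ onto $(0,1)$, jointly continuous in $(\lambda,t)$. Therefore the mappings
$$y_{wd}(\lambda):=\bigl(y_w(\lambda),\,G_{w,\lambda}^{-1}(d)\bigr)\qquad(d\in\mathcal D)$$
are continuous, which completes the recursion.

At a parameter $\lambda$, every $z\in Z$ *votes* for the empty word. It votes for $wd$ if it votes for $w$ and $G_{w,\lambda}(t_{w,z}(\lambda))\in I_d$. For $w\in\mathcal D^n$, let $F_w$ be the set of those $\lambda$ at which the voters for $w$ have $\nu_\lambda$-mass at least $1/K$. Voting is a closed condition on $\lambda$, so this mass is upper semicontinuous and $F_w$ is closed. Each $z$ votes for at most $(2D)^n$ words of length $n$. This proves assertion 1.

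For assertion 2, fix $\lambda$, omit it from the notation and write $B=B(a,1)$. We show by induction that for each $k\le n$ there is a word $w\in\mathcal D^k$ for which all $z\in B$ vote and which satisfies
$$y_w\in\mathrm{pr}_kE(a,4k).$$
This is trivial for $k=0$. Suppose it holds for some $k<n$, and let $z\in B$. By (7), we have $\lambda\in\Lambda_{w,z}$. Using (7) again,
$$(y_w,t_{w,z})\in\mathrm{pr}_{k+1}E(z,4k+2)\subseteq\mathrm{pr}_{k+1}E(a,4k+3).$$
The last set is convex and does not depend on $z$. Hence $(y_w,t)\in\mathrm{pr}_{k+1}E(a,4k+4)$ for all $t$ in
$$T=\Bigl[\min_{z\in B}t_{w,z}-\beta,\ \max_{z\in B}t_{w,z}+\beta\Bigr].$$
The interval $G_w(T)$ has length at least $\nu(B)(\Gamma(1)-\Gamma(-1))\ge1/(2K)\ge2^{-D}$. By (5), some $d\in\mathcal D$ satisfies $d\in G_w(T)\subseteq I_d$. The first relation gives $y_{wd}\in\mathrm{pr}_{k+1}E(a,4k+4)$. The second shows that all $z\in B$ vote for $wd$. This completes the induction, and the case $k=n$ yields assertion 2. ■

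The last lemma is needed only for the separable case and for Example 2. Note that $\Sigma_{n+1}$ has dimension $n$.

**Lemma 8** *For each finite $\mathcal A\subseteq\mathbb Z^m$ there are points $p_a\in\Sigma_m$ $(a\in\mathcal A)$ with the following property. Given $y\in\Sigma_m$ and a nonempty $S\subseteq\mathcal A$, there is $a\in S$ such that, for all $S'\subseteq S$,*
$$y\in\operatorname{conv}\{p_b\mid b\in S'\}\quad\Longrightarrow\quad a_k\le\max_{b\in S'}b_k\quad(k=1,\dots,m).$$

**Proof.** Take $T>|\mathcal A|$, put $v_a=(T^{a_1},\dots,T^{a_m})$ and let $p_a=v_a/\|v_a\|_1$. Choose $a\in S$ maximizing $c_a=\min_ky_kT^{-a_k}$. If $y=\sum_{b\in S'}\alpha_bv_b$ with $\alpha_b\ge0$, then $\alpha_b\le c_b\le c_a$. In particular $c_a>0$, and
$$c_aT^{a_k}\le y_k\le|\mathcal A|\,c_a\,T^{\max_{b\in S'}b_k}.$$
The exponents are integers, so the claim follows. ■

**Proof of Theorem 4.** Apply Lemma 5. We first choose admissible sets $Q_J$ and points $\tilde x_i\in\mathbb R^n$ such that the polytopes $R_J=\operatorname{conv}\{\tilde x_i\mid i\in J\}$ satisfy, for every nonempty collection $\mathcal S$ of index sets,
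$$\bigcap_{J\in\mathcal S}R_J\ne\emptyset\quad\Longrightarrow\quad\bigcap_{J\in\mathcal S}Q_J\ne\emptyset.\tag{8}$$
If $X\subseteq\mathbb R^n$, take $\tilde x_i=x_i$ and $Q_J=R_J$.

In the separable case, take $Q_J=\{x\in X\mid h(x)\ge\min_{i\in J}h(x_i)\}$, with a componentwise minimum and $Q_\emptyset=\emptyset$. Let $a^i_k$ be the number of indices $j$ with $h_k(x_j)>h_k(x_i)$, so that $a^i_k\le a^j_k$ exactly when $h_k(x_i)\ge h_k(x_j)$. Apply Lemma 8 to $S=\mathcal A=\{a^1,\dots,a^N\}$, put $\tilde x_i=p_{a^i}$ and identify the affine hull of $\Sigma_{n+1}$ with $\mathbb R^n$. For a common point of the $R_J$, $J\in\mathcal S$, the lemma gives an index $i$ with $x_i\in Q_J$ for all $J\in\mathcal S$. This proves (8).

Next, apply Lemma 6 to the sets $R_J$ with $\theta=\delta/(8n(n+1))$, so that $(128/\theta)^n=K$. On $Z$, define
$$\nu_\lambda=\nu^{\pi_\lambda},\qquad\rho_\lambda(z,z')=\frac{\pi_\lambda(A_z\,\triangle\,A_{z'})}{2\theta\varepsilon_0}.$$
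The $R_J$ are compact and finite in number. Hence there is $\eta>0$ such that any of them whose closed $2\eta$-neighborhoods have a common point have a common point themselves. Let $y_w$ and $F_w$ be given by Lemma 7. By (8) and Theorem 1, there are continuous mappings $x_w:\Lambda\to X$ with
$$\operatorname{dist}(y_w(\lambda),R_J)\le2\eta\quad\Longrightarrow\quad x_w(\lambda)\in Q_J.\tag{9}$$
The sets
$$O_w=\bigl\{\lambda\mid\pi_\lambda(\{J\mid\operatorname{dist}(y_w(\lambda),R_J)<2\eta\})>1-(1+\delta)\varepsilon_0\bigr\}$$
are open. By (4) and (9), we have $V(\lambda,x_w(\lambda))\le(1+\delta)\varepsilon(\lambda)$ on $O_w$.

We claim that the sets $F_w\cap O_w$ cover $\Lambda$. Fix $\lambda$ and let $a\in Z$ maximize $\pi_\lambda(A_a)$. Every $A_x$ is contained in some $A_z$ with $z\in Z$, so (3) gives $\pi_\lambda(A_a)>1-\varepsilon_0$. By maximality,
$$\pi_\lambda(A_z\setminus A_a)\le\pi_\lambda(A_a\setminus A_z)\qquad(z\in Z).$$
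Lemma 6 therefore yields $\nu_\lambda(B_\lambda(a,1))\ge1/K$. By Lemma 7, there are a word $w$ with $\lambda\in F_w$ and a point $y\in\operatorname{conv}B_\lambda(a,4n)$ within distance $\eta$ of $y_w(\lambda)$. By Carathéodory's theorem, $y$ is a convex combination of points $z_0,\dots,z_n\in B_\lambda(a,4n)$. Since $A_y\supseteq\bigcap_iA_{z_i}$, we obtain
$$\pi_\lambda(A_a\setminus A_y)\le(n+1)\cdot4n\cdot2\theta\varepsilon_0=\delta\varepsilon_0 .$$
Thus $\pi_\lambda(A_y)>1-(1+\delta)\varepsilon_0$, and so $\lambda\in O_w$, as claimed.

It remains to group the mappings $x_w$ into $L=L(n,\delta)$ branches, which is a standard construction. No $L+1$ of the compact sets $F_w$ have a common point, and the same holds for sufficiently small open neighborhoods $U_w\supseteq F_w$. Let $(\varphi_w)$ be a partition of unity subordinate to the cover $(U_w\cap O_w)$. For each nonempty set $S$ of words, put
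$$W_S=\Bigl\{\lambda\ \Big|\ \min_{w\in S}\varphi_w(\lambda)>\max_{w\notin S}\varphi_w(\lambda)\Bigr\}\qquad(\max\emptyset=0).$$
These sets are open. Those with $|S|\le L$ cover $\Lambda$, as one sees from $S=\{w\mid\varphi_w(\lambda)>0\}$. Different sets $S$ of equal size give disjoint sets $W_S$. Let $W_l$ be the union of the $W_S$ with $|S|=l$. On each such $W_S$, put $\sigma_l=x_w$ for one fixed $w\in S$. Then $\sigma_l$ is continuous, and it obeys the required risk bound because $W_S\subseteq O_w$. ■

For $X\subseteq\mathbb R^n$, both theorems cover optimization as well. Let a cost $c(\lambda,x)$ be quasiconvex in $x$ and continuous in $\lambda$. Let $\bar c$ be any continuous function such that $\bar c(\lambda)$ exceeds the infimum of the cost over the points satisfying the inequality in (1). Replacing $f$ by $\max\{f,c-\bar c\}$ preserves our assumptions. Wherever $\kappa\varepsilon(\lambda)<1$, every branch of the resulting $\kappa$-selection has cost at most $\bar c(\lambda)$.

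## 3 Storage level constraints and randomized decisions

Consider the reservoir of [11], now with two level bounds and a bounded extraction rate, so that the constraint qualification of [11] fails. Let $0=t_0<\dots<t_s=T$, let $\underline x\le\bar x$ be constants, and put
$$X=\{x\in L^\infty[0,T]\mid\underline x\le x\le\bar x\},\qquad y_i(x)=\int_0^{t_i}x(\tau)\,d\tau .$$
With inflows $\xi_1,\dots,\xi_s$, the requirement is
$$\underline l\le l_0+\sum_{j\le i}\xi_j-y_i(x)\le\bar l\qquad(i=1,\dots,s).$$
The joint law of the inflows and the numbers $l_0,\underline l,\bar l$ may depend continuously on $\lambda$.

All scenario sets have the form $\{x\in X\mid\alpha_i\le y_i(x)\le\beta_i,\ i=1,\dots,s\}$. If infinite bounds are allowed, this family is closed under intersections. Its Helly number is at most $2$. To see this, take finitely many pairwise intersecting members, let $\alpha_i,\beta_i$ be their tightest bounds, and put $\alpha_0=\beta_0=0$. With
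$$d_{ij}=\max\{\underline x\,(t_j-t_i),\ \bar x\,(t_j-t_i)\},$$
pairwise intersection gives $\alpha_j\le\beta_i+d_{ij}$ for all $i,j$. Hence the numbers $y_j=\min_i(\beta_i+d_{ij})$ satisfy $\alpha_j\le y_j\le\beta_j$. The triangle inequality for $d$ gives $y_j-y_i\le d_{ij}$, so they are realized by a piecewise constant $x\in X$.

Under (1), Theorem 3 thus provides one extraction rule which is continuous in the data and has risk at most $2\varepsilon$, for every horizon and every dependence between the inflows.

The factor $2$ is needed already for $s=1$. Let $\bar l-\underline l=4$, let the extraction bounds be wide, and let the inflow take the values $0,3,6$ with probabilities $\lambda\gamma,\ 1-\gamma,\ (1-\lambda)\gamma$, where $\lambda\in[0,1]$ and $0<\gamma<1$. Up to a shift, the three scenarios confine $y_1$ to $[0,4]$, $[3,7]$ and $[6,10]$. Condition (1) holds for every $\varepsilon>\gamma/2$. A continuous rule with risk below $\gamma$ would have to move from $[6,10]$ to $[0,4]$ without leaving their union, which is impossible.

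Our second application concerns randomized decisions. Any such decision can be replaced by one with boundedly many values, so that the probability of violating a convex constraint grows by a factor of at most $1+\delta$, for all such constraints at once.

**Corollary 9** *Let $\mu$ be a Borel probability measure on $\mathbb R^n$ and $0<\delta\le1$. There is a probability measure $\nu$ supported on at most $L(n,\delta)$ points such that*
$$\nu(\mathbb R^n\setminus C)\le(1+\delta)\,\mu(\mathbb R^n\setminus C)$$
*for every convex Borel set $C$. In particular, $\nu(C)\ge\mu(C)-\delta$.*

**Proof.** Write $L=L(n,\delta)$. First fix compact convex sets $C_1,\dots,C_N$ and $\tau>0$, and put $e_j=\mu(\mathbb R^n\setminus C_j)+\tau$. Take $\Lambda=\Sigma_N$, $\Xi=\{1,\dots,N\}$, $P_\lambda=\lambda$ and $\varepsilon(\lambda)=\sum_j\lambda_je_j$. Let $f(\lambda,x,j)$ equal $-1$ on $C_j$ and $1$ elsewhere. The $\mu$-average of $V(\lambda,\cdot)$ is $\varepsilon(\lambda)-\tau$, so (1) holds.

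Take $(W_l,\sigma_l)$ from Theorem 4 and a partition of unity $(\varphi_l)$ with supports in the $W_l$. Let $\nu_\lambda$ place mass $\varphi_l(\lambda)$ at $\sigma_l(\lambda)$. Then
$$\sum_j\lambda_j\,\nu_\lambda(\mathbb R^n\setminus C_j)\le(1+\delta)\sum_j\lambda_je_j .$$
So each $\lambda$ lies in $F_j=\{\lambda\mid\nu_\lambda(\mathbb R^n\setminus C_j)\le(1+\delta)e_j\}$ for some $j$ with $\lambda_j>0$. The $F_j$ are closed, because $\nu_\lambda$ is weakly continuous. Theorem 2 gives one measure $\nu_\lambda$ which serves all $j$.

Now describe measures with $L$ atoms by points of the compact space $\Sigma_L\times(\mathbb R^n\cup\{\infty\})^L$. For compact convex $C$ and $\tau>0$, the condition $1-\nu(C)\le(1+\delta)(1-\mu(C)+\tau)$ defines a closed subset. We have shown that any finitely many of these subsets intersect, so all of them do. Moving the atoms at $\infty$ to $0$ preserves the inequalities. Finally, every convex Borel set contains compact convex sets of nearly the same $\mu$-measure, by inner regularity. ■

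The inequality $\nu(C)\ge\mu(C)-\delta$ is the one-sided approximation of [5]. That paper uses multisets, and rounding our weights gives a multiset of size $\lceil L(n,\delta)/\delta\rceil$ with error $2\delta$. The support of $\nu$ also meets every convex Borel set of measure at least $\delta$. Corollary 9 thus contains the weak net bound $\delta^{-n}\operatorname{polylog}(1/\delta)$ of [8], although smaller weak nets are known [18].

## 4 The linear case and limiting examples

For linear $h$, the factor in Theorem 3 measures how far the rows are from the positive linear independence required in [11]. The formula is essentially due to Boltyanski [1].

**Lemma 10** *Let $A$ be an $(m,n)$-matrix. The Helly number of the sets $\{x\in\mathbb R^n\mid Ax\ge b\}$, $b\in[-\infty,\infty]^m$, is the largest size of an inclusion-minimal positively linearly dependent set of rows. It equals $1$ if there is no such set.*

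**Proof.** Take finitely many nonempty members without a common point, and let $b$ be the componentwise maximum of their right-hand sides. Discard the rows with $b_k=-\infty$. By Farkas' lemma, $\langle u,b\rangle>0$ for some $u$ on an extreme ray of the cone $\{u\ge0\mid A^Tu=0\}$. The support of $u$ is a minimal positively dependent set. For each of its rows, choose one member attaining the maximum. The chosen members already have no common point.

Conversely, let $I$ be a minimal positively dependent set. The sets $\{x\mid(Ax)_k\ge1\}$, $k\in I$, have no common point, while every proper subfamily has one by Gordan's theorem. ■

All our lower bounds use the following counting principle.

**Lemma 11** *Let $\Lambda$ be the simplex of probability vectors on a finite set $\mathcal A$. Let $Y_a\subseteq X$ $(a\in\mathcal A)$ be closed sets such that no point lies in more than $r$ of them. Suppose that $V(\lambda,x)\le\kappa\varepsilon(\lambda)$ implies $x\in Y_a$ for some $a$ with $\lambda_a>0$. Then every $\kappa$-selection has at least $|\mathcal A|/r$ branches.*

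**Proof.** Shrink the cover $(W_l)$ to a closed cover $(W_l')$. Theorem 2 applies to the sets $F_a=\bigcup_l\{\lambda\in W'_l\mid\sigma_l(\lambda)\in Y_a\}$. At a common point of these, the values of the branches meet every $Y_a$, and each value meets at most $r$ of them. ■

In the examples, $\Xi$ is finite, $\varepsilon$ is constant and only the distribution depends on $\lambda$. We specify closed convex scenario sets, and let $f$ equal $-1$ on them and $1$ elsewhere. The first example shows that Theorem 3 is sharp for every family of closed sets with $H\ge2$.

**Example 1** Let $\mathcal C$ consist of closed sets and have Helly number $H\ge2$. Then there are $C_1,\dots,C_H\in\mathcal C$ without a common point, any $H-1$ of which intersect. For $\lambda\in\Sigma_H$, let $C_j$ occur with probability $\lambda_j$. Omitting the least likely set shows that (1) holds for every $\varepsilon>1/H$. Given $1\le\kappa<H$, choose such an $\varepsilon$ with $\kappa\varepsilon<1$. Lemma 11 applies with $Y_j=C_j$ and $r=H-1$. Hence one branch does not suffice.

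In the next two examples, $m=n+1$, $X=\Sigma_m$, and $\Lambda$ is the simplex on a finite set $\mathcal A$. We use the random set
$$S=\{a\in\mathcal A\mid\lambda_a>u\max_b\lambda_b\},\qquad u\text{ uniform on }(0,1).$$
Its law is continuous in $\lambda$, as in Lemma 5. It contains every maximizer of $a\mapsto\lambda_a$ and lies in the support of $\lambda$.

**Example 2** We show that a $(1+\delta)$-selection may need $(4\delta)^{-n}$ branches. Take a maximal subset of $\Sigma_m$ with pairwise $\ell_1$-distances greater than $2\delta$. The translates of $\delta(\Sigma_m-\Sigma_m)$ by its points cover $\Sigma_m$. The difference body has $\binom{2n}n\le4^n$ times the volume of the simplex [17], so there are at least $(4\delta)^{-n}$ points. Perturb them to rational points of $\Sigma_m$ and multiply by a common denominator $q$. We obtain a set $\mathcal A$ of nonnegative integer vectors with
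$$|\mathcal A|\ge(4\delta)^{-n},\qquad\|a\|_1=q,\qquad\|a\vee b\|_1>(1+\delta)q\quad(a\ne b),$$
where $\vee$ is the componentwise maximum.

Let $(k,t)$ be uniform on $\{1,\dots,m\}\times\{0,\dots,q-1\}$ and independent of $S$. With the points of Lemma 8, the scenario set is
$$C(S,k,t)=\operatorname{conv}\{p_a\mid a\in S,\ a_k\le t\}.$$
Let $e_S(x)$ count the pairs $(k,t)$ with $x\notin C(S,k,t)$, so that $V(\lambda,x)=\mathbb E\,e_S(x)/(mq)$. Since $e_S(p_a)\le q$ for $a\in S$, condition (1) holds for every $\varepsilon>1/m$. Choose $\varepsilon$ so close to $1/m$ that $q':=(1+\delta)\varepsilon mq$ is smaller than $\|a\vee b\|_1$ for all $a\ne b$.

The set $Y=\{x\mid e_{\mathcal A}(x)\le q'\}$ is closed. Put
$$Y_a=\{x\in Y\mid x\notin C(\mathcal A,k,t)\text{ whenever }t<a_k\}.$$
These sets cover $Y$ by Lemma 8. They are disjoint, since $x\in Y_a\cap Y_b$ implies $\|a\vee b\|_1\le e_{\mathcal A}(x)\le q'$. They are open in $Y$, and therefore also closed.

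Suppose that $V(\lambda,x)\le(1+\delta)\varepsilon$. Then $e_S(x)\le q'$ for some nonempty $S$ in the support of $\lambda$. As $e_{\mathcal A}\le e_S$, we have $x\in Y_a$ for some $a$. Lemma 8 gives $b\in S$ with $x\notin C(S,k,t)$ whenever $t<b_k$. The same holds whenever $t<a_k$, because $C(S,k,t)\subseteq C(\mathcal A,k,t)$. Thus $\|a\vee b\|_1\le e_S(x)\le q'$, which forces $a=b$ and $\lambda_a>0$. Lemma 11 with $r=1$ proves the claim.

**Example 3** Let $\kappa\ge1$ and $q=\lfloor m/(2\kappa)\rfloor\ge1$. We show that a $\kappa$-selection may need $2^q$ branches. Let $\mathcal A$ consist of the $q$-element subsets of $\{1,\dots,m\}$, and let $p_a\in\Sigma_m$ now be the uniform distribution on $a$. With $k$ uniform on $\{1,\dots,m\}$ and independent of $S$, the scenario set is
$$C(S,k)=\operatorname{conv}\{p_a\mid a\in S,\ k\notin a\}.$$
Condition (1) holds for every $\varepsilon>q/m$. Choose $\varepsilon$ with $\lfloor\kappa\varepsilon m\rfloor=\lfloor\kappa q\rfloor=:q'$. Then $q\le q'\le m/2$ and $\kappa\varepsilon<1$.

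Let $Y_a$ be the closed set of points $x\ge p_a/|\mathcal A|$ which have at most $q'$ positive coordinates. No point lies in more than $\binom{q'}q$ of these sets. Suppose that $V(\lambda,x)\le\kappa\varepsilon$. Since $x_k>0$ implies $x\notin C(S,k)$, the point $x$ has at most $q'$ positive coordinates. Since $\kappa\varepsilon<1$, it is a convex combination of points $p_a$ with $\lambda_a>0$. One coefficient is at least $1/|\mathcal A|$, and $x\in Y_a$ for that $a$. By Lemma 11, the number of branches is at least
$$\binom mq\Big/\binom{q'}q\ \ge\ (m/q')^q\ \ge\ 2^q .$$

The examples persist at arbitrarily small risk levels, since making the constraint void with probability $1-\gamma$ multiplies all risks by $\gamma$. Nor do Examples 2 and 3 depend on the discontinuity of $f$ in $x$. One may use the convex function $\operatorname{dist}(x,C)-\eta$ for each nonempty scenario set $C$. For small $\eta$, a selection for the new problem can be rounded to one for the old problem as in (9), after shrinking the cover.

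Some questions remain open. The bounds of Theorem 4 and Example 2 differ by a factor $(O(n^3\log(2n/\delta)))^n$, and we do not know whether the logarithm is needed. Example 2 concerns general convex scenario sets, so it does not establish optimality in the separable case (2). Finally, our theorems assert existence and give neither a modulus of continuity nor an efficient algorithm.

## References

[1] V.G. Boltyanski, Helly's theorem for H-convex sets, *Soviet Mathematics Doklady* **17** (1976), 78-81.

[2] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, *Proceedings of COLT*, 2020.

[3] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Mathematische Annalen* **177** (1968), 283-301.

[4] B. Bukh, J. Matoušek and G. Nivasch, Lower bounds for weak epsilon-nets and stair-convexity, *Israel Journal of Mathematics* **182** (2011), 199-228.

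[5] B. Bukh and G. Nivasch, One-sided epsilon-approximants, in: *A Journey Through Discrete Mathematics*, Springer, Cham, 2017, 343-356.

[6] G. Calafiore and M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Mathematical Programming* **102** (2005), 25-46.

[7] Z. Chase, S. Moran and A. Yehudayoff, Stability and replicability in learning, *Proceedings of FOCS*, 2023.

[8] B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir and E. Welzl, Improved bounds on weak ε-nets for convex sets, *Discrete & Computational Geometry* **13** (1995), 1-15.

[9] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry II, *Discrete & Computational Geometry* **4** (1989), 387-421.

[10] R. Henrion, On the connectedness of probabilistic constraint sets, *Journal of Optimization Theory and Applications* **112** (2002), 657-663.

[11] R. Henrion, A note on the connectedness of chance constraints, Weierstrass Institute, Berlin; see also [10].

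[12] R. Henrion and W. Römisch, Metric regularity and quantitative stability in stochastic programs with probabilistic constraints, *Mathematical Programming* **84** (1999), 55-88.

[13] B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe, *Fundamenta Mathematicae* **14** (1929), 132-137.

[14] Y. Laguel, W. van Ackooij, J. Malick and G. Ramalho, On the convexity of level-sets of probability functions, arXiv:2102.04052.

[15] E. Michael, Continuous selections I, *Annals of Mathematics* **63** (1956), 361-382.

[16] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[17] C.A. Rogers and G.C. Shephard, The difference body of a convex body, *Archiv der Mathematik* **8** (1957), 220-233.

[18] N. Rubin, Stronger bounds for weak epsilon-nets in higher dimensions, *Proceedings of STOC*, 2021.

[19] S. Smale, On the topology of algorithms I, *Journal of Complexity* **3** (1987), 81-89.

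[20] G. Tardos, Transversals of 2-intervals, a topological approach, *Combinatorica* **15** (1995), 123-134.
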